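# A NECESSARY AND SUFFICIENT CONDITION ON THE SMOOTHNESS PRIOR FOR ADAPTIVE INFERENCE ON AN INFINITE-DIMENSIONAL NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

The mean of an infinite-dimensional normal distribution is given a two-stage prior. Given the smoothness $q$, its coordinates are independent $N(0,i^{-(2q+1)})$, and $q$ has an arbitrary distribution $\lambda$ on $(0,\infty)$ that does not depend on the sample size. We prove that the posterior converges at the optimal rate at every mean of Sobolev smoothness $q_0$ if and only if $\lambda[q_0-h,q_0+h]\ge\exp(-e^{L/h})$ for some $L$ and all small $h$. The same condition is necessary and sufficient for the posterior mean, and it makes the convergence uniform over ellipsoids. For every $\lambda$ we give an explicit rate, which is the exact order of the maximal error over an ellipsoid when $\lambda$ charges $(q_0,\infty)$. Among the $\lambda$ that charge $(q_0,\infty)$, we find in closed form the smallest asymptotic constant in the maximal risk of the posterior mean, and we characterize the $\lambda$ that attain it. The sets of smoothness values to which a prior of this form can adapt are exactly the nonempty $F_\sigma$ sets.

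*AMS subject classifications.* Primary 62G20; secondary 62C10, 62G05.

*Key words and phrases.* Bayesian adaptation, hyperprior, exact rate, sharp constant, posterior mean.

## 1. Introduction

Let $\mathbf X=(X_1,X_2,\dots)$ have independent coordinates $X_i\sim N(\theta_i,n^{-1})$, where the mean $\boldsymbol\theta\in\ell_2$ is to be recovered in the $\ell_2$ norm $\|\cdot\|$. This is the white noise model written in an orthonormal basis. Smoothness is measured by the ellipsoids $\Theta_q(Q)=\{\boldsymbol\theta:\sum_i i^{2q}\theta_i^2\le Q\}$ and their union $\Theta_q$ over $Q>0$. Pinsker (1980) proved that the minimax quadratic risk over $\Theta_q(Q)$ is asymptotic to

$$Q^{1/(2q+1)}\gamma(q)\,n^{-2q/(2q+1)},\qquad \gamma(q)=(2q+1)^{1/(2q+1)}\Big(\frac q{q+1}\Big)^{2q/(2q+1)}.\tag{1.1}$$

Efromovich and Pinsker (1984) attained this risk without knowing $q$.

Let $\Pi_q$ be the prior under which the $\theta_i$ are independent $N(0,i^{-(2q+1)})$. Zhao (2000) showed that its posterior mean has the optimal rate on $\Theta_q$. When the smoothness is unknown, it is natural to use the mixture

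$$\Pi=\int\Pi_q\,d\lambda(q).\tag{1.2}$$

Belitser and Ghosal (2003) took $\lambda$ discrete, with atoms accumulating only at $0$ or $\infty$. Their main theorem says that if $q_0$ is an atom and $\boldsymbol\theta_0\in\Theta_{q_0}$, then the posterior converges to $\boldsymbol\theta_0$ at the rate $n^{-q_0/(2q_0+1)}$. With a dense set of atoms they covered all $q_0$ at the cost of an arbitrarily small power of $n$. They proved uniformity on small ellipsoids, and they suspected that the exact rate might fail without point masses.

Knapik, Szabó, van der Vaart and van Zanten (2016) treated a class of densities $\lambda$ that includes the gamma densities. They obtained the optimal rate uniformly over ellipsoids up to a factor $(\log n)^2(\log\log n)^{1/2}$. The work closest to ours is Rousseau and Szabó (2017). Their general theory, applied to the priors $\Pi_q$ truncated at the $n$th coordinate, removes the logarithmic factor. It gives upper and lower bounds up to arbitrarily slowly diverging factors, provided that the density of $\lambda$ gives enough mass to the favorable values of $q$ and has small enough tails. Agapiou and Savva (2022) carried this approach over to $p$-exponential priors. For block priors, which are not of the form (1.2), rates without logarithmic factors were obtained by Hoffmann, Rousseau and Schmidt-Hieber (2015) and by Gao and Zhou (2016).

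These results on (1.2) give sufficient conditions on $\lambda$ and concern orders of magnitude. Our aim is to find out what the mixture does for an arbitrary $\lambda$ that does not depend on $n$. We prove that the conclusion of the Belitser–Ghosal theorem holds at $q_0$ if and only if there is an $L>0$ such that

$$\lambda[q_0-h,q_0+h]\ \ge\ \exp\big(-e^{L/h}\big)\qquad\text{for all sufficiently small }h>0.\tag{1.3}$$

Atoms, separation, densities and tails play no further role. We also give an explicit rate for every $\lambda$, and show that it is the exact worst-case rate over $\Theta_{q_0}(Q)$ when $\lambda(q_0,\infty)>0$.

We then pass from rates to constants. If $\lambda(q_0,\infty)>0$, the maximal risk of the posterior mean is asymptotically at least (1.1) at $q=q_0$, with $\gamma$ replaced by

$$\Gamma(q)=\left[\frac{\pi\,(2q)^{1/(2q+1)}}{\sin\big(\pi/(2q+1)\big)}\right]^{2q/(2q+1)}.\tag{1.4}$$

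We determine exactly when equality holds. A positive continuous density gives equality for all $q_0$ and $Q$, whereas an isolated atom at $q_0$ gives it for only one value of $Q$.

Section 2 collects estimates for a fixed $q$. Section 3 states the criterion and the exact rate and derives them from four lemmas. The constant is found in Section 4. The lemmas are proved in Sections 5 and 6. Section 7 describes the sets of smoothness values to which a mixture can adapt.

Throughout, $\lambda$ is a Borel probability measure on $(0,\infty)$ that does not depend on $n$, the number $q_0>0$ is fixed, and $n\ge2$. The true mean is $\boldsymbol\theta_0=(\theta_{10},\theta_{20},\dots)$, and $P_{\theta_0}$ and $E_{\theta_0}$ denote the corresponding law and expectation. Unless stated otherwise, limits are taken as $n\to\infty$.

## 2. Known smoothness

Write $X_i=\theta_{i0}+n^{-1/2}\xi_i$ with independent standard normal $\xi_i$, and put

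$$\mu_i=\sqrt n\,\theta_{i0},\qquad\sigma=2q_0+1,\qquad N_q=n^{1/(2q+1)},\qquad N=N_{q_0}.$$

The square of the optimal rate is thus $N/n$. Let

$$b_i=b_i(q)=\frac n{n+i^{2q+1}}=\frac1{1+(i/N_q)^{2q+1}}.$$

These weights are nonincreasing in both $i$ and $q$. They satisfy $b_i\le\min(1,N_q/i)$, and $b_i\ge1/2$ exactly when $i\le N_q$. Given $q$, the posterior mean is $\hat{\boldsymbol\theta}_q=(b_iX_i)_{i\ge1}$. A draw $\boldsymbol\theta$ from the posterior can be represented as

$$\sqrt n(\theta_i-\theta_{i0})=b_i\xi_i-(1-b_i)\mu_i+\sqrt{b_i}\,Z_i,\tag{2.1}$$

where the $Z_i$ are independent standard normal variables, independent of $(\mathbf X,q)$.

By Theorem 2.1 of Belitser and Ghosal (2003), the prior $\Pi_q$ gives on $\Theta_{q_0}$ the rate

$$r_n(q)=n^{-\min(q,q_0)/(2q+1)};$$

see Castillo (2008) for lower bounds. A direct calculation shows that

$$nr_n(q)^2=\max\big(N_q,\ nN_q^{-2q_0}\big)=Nn^{\phi(q)},\qquad\phi(q)=\frac{2(q_0-q)_++4q_0(q-q_0)_+}{\sigma(2q+1)}.\tag{2.2}$$

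For some $c_0>0$ depending only on $q_0$,

$$c_0\min(|q-q_0|,1)\le\phi(q)\le2|q-q_0|.\tag{2.3}$$

Twice the Kullback–Leibler divergence of $P_{\theta_0}$ from the marginal law of $\mathbf X$ under $\Pi_q$ equals $K(q)=A(q)+B(q)$, where

$$A(q)=\sum_i\big[-\log(1-b_i)-b_i\big],\qquad B(q)=\sum_i(1-b_i)\mu_i^2.$$

The function $A$ is nonincreasing and $B$ is nondecreasing. Our upper bounds on rates hold on the Besov bodies

$$\mathcal B_{q_0}(Q)=\Big\{\boldsymbol\theta:\sum_{i\ge k}\theta_i^2\le Qk^{-2q_0}\text{ for all }k\ge1\Big\}\supset\Theta_{q_0}(Q).$$

Finally, let

$$g(q)=\int_0^\infty\frac{du}{1+u^{2q+1}}=\frac{\pi/(2q+1)}{\sin(\pi/(2q+1))}\le1+\frac1{2q}.$$

**LEMMA 2.1.** *For all $q>0$:*

(i) $\sum_ib_i\le g(q)N_q$ *and* $\sum_ib_i^2\le\frac{2q}{2q+1}g(q)N_q\le N_q$.

(ii) $A(q)\ge N_q/11$ *and* $0\le2q\,g(q)N_q-A(q)\le\log(1+n)+2q+1$.

(iii) *If $\boldsymbol\theta_0\in\mathcal B_{q_0}(Q)$, then $K(q)\le\sigma(1+Q)\,nr_n(q)^2$.*

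PROOF. Put $s=2q+1$. Integration by parts gives

$$\int_0^\infty(1+u^s)^{-2}du=(1-1/s)g(q),\qquad\int_0^\infty\log(1+u^{-s})\,du=s\,g(q).$$

The terms of $\sum b_i$, $\sum b_i^2$ and $A(q)$ decrease in $i$. Each sum therefore lies between the corresponding integrals over $(1,\infty)$ and $(0,\infty)$. For $A(q)$, these two integrals differ by at most $\int_0^1\log(1+nx^{-s})\,dx\le\log(1+n)+s$. Keeping only the terms with $i\le N_q$ gives $A(q)\ge(\log2-\frac12)\lfloor N_q\rfloor\ge N_q/11$. This proves (i) and (ii).

If $q\ge q_0$, then

$$1-b_i\le\min\big(1,(i/N_q)^\sigma\big)=\int_0^1\mathbf 1\{uN_q<i\}\,\sigma u^{2q_0}\,du.$$

Hence $B(q)\le\sigma QnN_q^{-2q_0}$. Also $A(q)\le A(q_0)\le\sigma N$. If $q<q_0$, then $B(q)\le B(q_0)\le\sigma QN$ and $A(q)\le\sigma N_q$. In both cases (iii) follows from (2.2). □

Use (i) and (ii) for $q\le q_0+1$, and the bound $\sum b_i^2\le N_{q_0+1}$ for larger $q$. This gives

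$$\sum_ib_i^2\le A(q)+o(N)\qquad\text{uniformly in }q>0.\tag{2.4}$$

## 3. Adaptation with an arbitrary spectrum

From here on the prior is (1.2). Its posterior mean is $\hat{\boldsymbol\theta}=(\bar b_iX_i)_{i\ge1}$, where $\bar b_i=E(b_i(q)|\mathbf X)$.

**THEOREM 3.1.** *For any $\lambda$ and $q_0>0$, the following are equivalent.*

(a) *Condition (1.3) holds for some $L>0$.*

(b) *For every $\boldsymbol\theta_0\in\Theta_{q_0}$ and every $M_n\to\infty$,*

$$\Pi\{n^{q_0/(2q_0+1)}\|\boldsymbol\theta-\boldsymbol\theta_0\|>M_n|\mathbf X\}\to0\quad\text{in }P_{\theta_0}\text{-probability}.$$

(c) *For every $\boldsymbol\theta_0\in\Theta_{q_0}$, the sequence $n^{q_0/(2q_0+1)}\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|$ is bounded in $P_{\theta_0}$-probability.*

(d) *For every $Q>0$ there are $M,c>0$ such that, for all large $n$ and all $\boldsymbol\theta_0\in\mathcal B_{q_0}(Q)$,*

$$E_{\theta_0}\Pi\{n^{q_0/(2q_0+1)}\|\boldsymbol\theta-\boldsymbol\theta_0\|>M|\mathbf X\}\le e^{-cN},\qquad E_{\theta_0}\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\le M^2n^{-2q_0/(2q_0+1)}.$$

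Statement (b) is the conclusion of Theorem 3.1 of Belitser and Ghosal (2003). To describe what happens whether or not (1.3) holds, define

$$\varepsilon_n=\min\big\{\varepsilon>0:\ \lambda\{q:r_n(q)\le\varepsilon\}\ge e^{-n\varepsilon^2}\big\},\qquad V_n=n\varepsilon_n^2.\tag{3.1}$$

The minimum exists by right continuity. Thus $\varepsilon_n$ is the best rate that is achieved by a set of components $\Pi_q$ of weight at least $e^{-n\varepsilon_n^2}$. By (2.2), and by considering a compact subset of $(0,\infty)$ of $\lambda$-measure at least $1/2$, we find an $\alpha\in(0,1)$ with

$$N\le V_n\le n^{1-\alpha}.\tag{3.2}$$

**THEOREM 3.2.** *Let $\lambda$, $q_0>0$ and $Q>0$ be arbitrary.*

(i) *There are $M,c>0$ such that, for all large $n$ and all $\boldsymbol\theta_0\in\mathcal B_{q_0}(Q)$,*

$$E_{\theta_0}\Pi\{\|\boldsymbol\theta-\boldsymbol\theta_0\|>M\varepsilon_n|\mathbf X\}\le e^{-cn\varepsilon_n^2},\qquad E_{\theta_0}\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\le M^2\varepsilon_n^2.$$

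(ii) *If $\lambda(q_0,\infty)>0$, there are $m>0$ and $\boldsymbol\theta^{(n)}\in\Theta_{q_0}(Q)$ such that*

$$E_{\theta^{(n)}}\Pi\{\|\boldsymbol\theta-\boldsymbol\theta^{(n)}\|\le m\varepsilon_n|\mathbf X\}\to0,\qquad P_{\theta^{(n)}}\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta^{(n)}\|\le m\varepsilon_n\}\to0.$$

(iii) *If $\lambda(q_0,\infty)=0$ and $\rho_n=o(\varepsilon_n)$, then $\liminf_nE_{\theta_0}\Pi\{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho_n|\mathbf X\}=0$ at $\boldsymbol\theta_0=\mathbf 0$.*

REMARK 3.1. If $q_0$ lies in the support of $\lambda$, then (2.3) gives $\varepsilon_n=n^{-q_0/(2q_0+1)+o(1)}$. Part (i) therefore contains Theorem 7.1 of Belitser and Ghosal (2003). The loss can exceed every power of $\log n$. For example, suppose that $\lambda[q_0-h,q_0+h]=\exp(-e^{1/h^2})$ for small $h$. This mass equals $e^{-N}$ at $h=(\log N)^{-1/2}$ and is less than $e^{-n}$ for $h<(\log n)^{-1/2}$. By (2.2) and (2.3), $\log(V_n/N)$ is then of exact order $\sqrt{\log n}$.

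The proofs are organized around the deterministic quantity

$$I_n(\boldsymbol\theta_0)=-2\log\int e^{-K(q)/2}\,d\lambda(q).$$

Expressions of this type are familiar from bounds on cumulative risk [Haussler and Opper (1997)]. We first show that the posterior of $q$ concentrates where $K(q)$ is not much larger than $I_n(\boldsymbol\theta_0)$. We then compare $I_n(\boldsymbol\theta_0)$ with $V_n$. For necessity, we show that convergence of the posterior forces $I_n(\boldsymbol\theta_0)$ to be small.

Let $p(q|\mathbf X)$ denote the posterior density of $q$ with respect to $\lambda$. The first lemma is proved in Section 5. Its constant depends on neither $\lambda$ nor $\boldsymbol\theta_0$.

**LEMMA 3.1.** *For each $\delta\in(0,1/3]$ there is a $c>0$, depending only on $\delta$, with the following property. Let $\boldsymbol\theta_0\in\ell_2$ and $v\ge I_n(\boldsymbol\theta_0)$. On an event $\Omega$ with $P_{\theta_0}(\Omega)\ge1-6e^{-cv}$, we have for all $q>0$*

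$$p(q|\mathbf X)\le\exp\big\{\tfrac12\big[(1+\delta)v-(1-\delta)K(q)\big]\big\},\tag{3.3}$$

$$n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2\le\sum_ib_i^2+B(q)+\delta\big(K(q)+v\big),\tag{3.4}$$

*and consequently*

$$\Pi\{K(q)>(1+6\delta)v\,|\,\mathbf X\}\le e^{-\delta v}.\tag{3.5}$$

The next three lemmas are proved in Section 6. Put $j_n=\lceil(2n/V_n)^{1/(2q_0)}\rceil$. Since $V_n\le n$,

$$j_n^{2q_0}\varepsilon_n^2\le2^\sigma.\tag{3.6}$$

If $j_n\le N_q\le V_n/2$, then $nr_n(q)^2\le V_n/2$ by (2.2). The minimality in (3.1) therefore gives

$$\lambda\{q:j_n\le N_q\le V_n/2\}\le e^{-V_n/2}.\tag{3.7}$$

**LEMMA 3.2.** (i) *If $\boldsymbol\theta_0\in\mathcal B_{q_0}(Q)$, then $I_n(\boldsymbol\theta_0)\le(\sigma(1+Q)+2)V_n$.*

(ii) *For all $\boldsymbol\theta_0\in\ell_2$, $I_n(\boldsymbol\theta_0)\ge\min(V_n/22,\ \mu_{j_n}^2/2)-2\log2$. If $\lambda(q_0,\infty)=0$, then $I_n(\boldsymbol\theta_0)\ge V_n/22-2\log2$.*

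(iii) *If $\lambda(q_0,\infty)>0$, then $I_n(\boldsymbol\theta_0)\le n\|\boldsymbol\theta_0\|^2+o(N)$ uniformly in $\boldsymbol\theta_0\in\ell_2$.*

(iv) *Condition (1.3) implies $V_n=O(N)$. Conversely, if $V_n=O(N)$ as $n$ runs through the powers of $2$, then (1.3) holds.*

**LEMMA 3.3.** *Let $\boldsymbol\theta_0\in\ell_2$ and suppose that $\liminf_nE_{\theta_0}\Pi\{\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho_n|\mathbf X\}>0$. Then, as $k\to\infty$,*

$$I_{2^k}(\boldsymbol\theta_0)\le4\sum_{l=1}^k2^l\rho_{2^l}^2+O(k).$$

**LEMMA 3.4.** *If $\boldsymbol\theta_0\in\Theta_{q_0}$ and $n\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2=O_P(N)$ under $P_{\theta_0}$, then the hypothesis of Lemma 3.3 holds with $\rho_n=M\sqrt{N/n}$ for some $M$.*

PROOF OF THEOREM 3.2. (i) By Lemma 3.2(i), we may apply Lemma 3.1 with $\delta=1/3$ and $v=(\sigma(1+Q)+2)V_n$. On $\Omega$, the set $\{K(q)>3v\}$ has posterior mass at most $e^{-v/3}$. If $K(q)\le3v$, then Lemma 2.1 and (3.4) give, on $\Omega$,

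$$N_q\le33v,\qquad n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2\le38v.$$

For large $n$, (3.2) then yields $N_q\le n^{1-\alpha/2}$, so that $2q\ge\alpha/2$. Hence $\sum b_i\le Cv$ with $C=33(1+2/\alpha)$. By (2.1), $n\|\boldsymbol\theta-\hat{\boldsymbol\theta}_q\|^2=\sum b_iZ_i^2$, and

$$E\exp\Big(\tfrac14\sum_ib_iZ_i^2\Big)=\prod_i(1-b_i/2)^{-1/2}\le\exp\Big(\tfrac12\sum_ib_i\Big).$$

So for such $q$, the conditional probability that $n\|\boldsymbol\theta-\hat{\boldsymbol\theta}_q\|^2>(2C+4)v$ is at most $e^{-v}$. The three exceptional probabilities add up to at most $6e^{-cv}+e^{-v/3}+e^{-v}$. This proves the first bound.

For the posterior mean, take any $\delta\in(0,1/3]$ and $v\ge I_n(\boldsymbol\theta_0)$. By Jensen's inequality, $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2$ is at most the posterior average of $\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2$. On $\Omega$, if $K(q)\le(1+6\delta)v$, then (3.4) and (2.4) give

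$$n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2\le(1+10\delta)v+o(N).$$

For every $q$ and every outcome,

$$n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2\le2n\|\boldsymbol\theta_0\|^2+2\sum_i\Big(\frac n{n+i}\Big)^2\xi_i^2,$$

and the right side has $L_2(P_{\theta_0})$ norm at most $4n(1+\|\boldsymbol\theta_0\|^2)$. By (3.5) and the Cauchy–Schwarz inequality,

$$nE_{\theta_0}\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\le(1+10\delta)v+o(N)+4n(1+\|\boldsymbol\theta_0\|^2)\big(6e^{-cv}+e^{-\delta v}\big)^{1/2},\tag{3.8}$$

where the $o(N)$ term does not depend on $\boldsymbol\theta_0$. With $\delta$ and $v$ as in the first paragraph, and $\|\boldsymbol\theta_0\|^2\le Q$, this gives the second bound.

(ii) Put $\kappa=\min(2^{-\sigma}Q,1/132)$. Let $\boldsymbol\theta^{(n)}$ have $j_n$th coordinate $\sqrt\kappa\,\varepsilon_n$ and all other coordinates zero. It lies in $\Theta_{q_0}(Q)$ by (3.6). By Lemma 3.2(iii), Lemma 3.1 applies for large $n$ with $\delta=1/3$ and $v=2\kappa V_n$.

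Since $33v\le V_n/2$, (3.5) and Lemma 2.1(ii) show that the posterior mass of $\{N_q>V_n/2\}$ tends to zero in probability. By (3.3) and (3.7), the posterior mass of $\{j_n\le N_q\le V_n/2\}$ is at most $e^{2v/3-V_n/2}$ on $\Omega$, and this also tends to zero. The posterior thus concentrates on $\{N_q<j_n\}$, where $b_{j_n}<1/2$. On this set, (2.1) gives

$$\sqrt n\,\|\boldsymbol\theta-\boldsymbol\theta^{(n)}\|\ge\tfrac12\sqrt{\kappa V_n}-|\xi_{j_n}|-|Z_{j_n}|.$$

Likewise $\bar b_{j_n}\le1/2+o_P(1)$, so that $\sqrt n\,\|\hat{\boldsymbol\theta}-\boldsymbol\theta^{(n)}\|\ge(\frac12-o_P(1))\sqrt{\kappa V_n}-|\xi_{j_n}|$. As $V_n\to\infty$, we may take $m=\sqrt\kappa/3$.

(iii) Suppose that the lower limit is positive. Since $V_{2^l}\ge2^{l/\sigma}$, Lemmas 3.2(ii) and 3.3 give

$$V_{2^k}\le88\sum_{l\le k}2^l\rho_{2^l}^2+O(k)=o\Big(\sum_{l\le k}V_{2^l}\Big).$$

The sequence $2^{-k/(2\sigma)}V_{2^k}$ tends to infinity, so it equals its running maximum for infinitely many $k$. For these $k$ we have $\sum_{l\le k}V_{2^l}\le V_{2^k}/(1-2^{-1/(2\sigma)})$, a contradiction. □

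PROOF OF THEOREM 3.1. Lemma 3.2(iv), (3.2) and Theorem 3.2(i) show that (a) implies (d). Clearly (d) implies (b) and (c).

Assume (b) or (c), and let $\boldsymbol\theta_0\in\Theta_{q_0}$. The hypothesis of Lemma 3.3 holds with $\rho_n=M\sqrt{N/n}$ for some $M$. Under (c) this is Lemma 3.4. Under (b), failure for every $M$ would let us choose $M_n\to\infty$ so slowly that (b) fails along a subsequence. Summing a geometric series in Lemma 3.3, we obtain

$$I_n(\boldsymbol\theta_0)=O(N)\quad\text{along the powers of 2, for every }\boldsymbol\theta_0\in\Theta_{q_0}.\tag{3.9}$$

Suppose that (a) fails. By Lemma 3.2(iv), there are powers of two $n_1<n_2<\cdots$ with $V_{n_k}\ge4^kn_k^{1/\sigma}$. Define $\boldsymbol\theta_0$ by

$$\theta_{i0}^2=\sum_{k\ge1}2^{-k}\varepsilon_{n_k}^2\mathbf 1\{i=j_{n_k}\}.$$

By (3.6), $\boldsymbol\theta_0\in\Theta_{q_0}(2^\sigma)$. For $k\ge4$, Lemma 3.2(ii) gives

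$$I_{n_k}(\boldsymbol\theta_0)\ge2^{-k-1}V_{n_k}-2\log2\ge2^{k-1}n_k^{1/\sigma}-2\log2.$$

This contradicts (3.9). □

## 4. Exact risk of the adaptive estimator

We now compare rate-optimal mixtures through the normalized maximal risk

$$\mathcal R_n=n^{2q_0/(2q_0+1)}\sup_{\boldsymbol\theta_0\in\Theta_{q_0}(Q)}E_{\theta_0}\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2.$$

We assume that $\lambda(q_0,\infty)>0$. By Theorem 3.1, this holds for any mixture that adapts to some smoothness larger than $q_0$. Recall $\Gamma$ from (1.4), and put

$$\Delta=Q^{1/\sigma}\Gamma(q_0),\qquad t_*=\big[\pi^{-1}Q\,(2q_0)^{2q_0/\sigma}\sin(\pi/\sigma)\big]^{1/\sigma}.$$

**THEOREM 4.1.** *Let $Q>0$ and $\lambda(q_0,\infty)>0$. Then $\liminf_n\mathcal R_n\ge\Delta$. Moreover, $\mathcal R_n\to\Delta$ if and only if*

$$-\log\lambda\{q:|N_q/N-t_*|\le\eta\}=o(N)\qquad\text{for every }\eta>0.\tag{4.1}$$

The lower bound comes from the largest single coordinate that the posterior fails to detect. The idea that gaps in $\boldsymbol\theta_0$ mislead the marginal likelihood was used by Szabó, van der Vaart and van Zanten (2015) in their study of credible sets.

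PROOF. Write $g=g(q_0)$ and $\omega(y)=y^{2q_0}/(1+y^\sigma)$ for $y>0$. The function $\omega$ vanishes at $0$ and at $\infty$. Its only maximum is at $y_*=(2q_0)^{1/\sigma}$, with value $\omega_*=(2q_0)^{2q_0/\sigma}/\sigma$. Let $x_*=t_*/y_*$. Since $\sigma g=\pi/\sin(\pi/\sigma)$, substitution gives

$$g\,t_*^\sigma=\omega_*Q,\qquad\Delta=\sigma g\,t_*,\qquad\Delta x_*^{2q_0}=Q,\qquad\Delta\omega_*/x_*=2q_0g.\tag{4.2}$$

We use $t=N_q/N$ in place of $q$. If $t$ stays in a compact subset of $(0,\infty)$, then $q-q_0=O(1/\log n)$, and Lemma 2.1(ii) shows that, uniformly,

$$A(q)/N=2q_0g\,t+o(1).\tag{4.3}$$

*Upper bound under (4.1).* For $q$ near $q_0$, let $\beta=2q_0/(2q+1)\in(0,1)$. With $z=(N_q/i)^{2q+1}$,

$$(1-b_i)(N_q/i)^{2q_0}=\frac{z^\beta}{1+z}\le\beta^\beta(1-\beta)^{1-\beta}.$$

The right side tends to $\omega_*$ as $q\to q_0$. Hence, uniformly in $\boldsymbol\theta_0\in\Theta_{q_0}(Q)$ and in $t$ in a compact subset of $(0,\infty)$,

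$$B(q)/N\le\omega_*Q\,t^{-2q_0}+o(1).\tag{4.4}$$

By (4.2), the continuous function $2q_0gt+\omega_*Qt^{-2q_0}$ equals $\Delta$ at $t_*$. Restrict the integral defining $I_n$ to $|t-t_*|\le\eta$ with $\eta$ small, and use (4.1). For each $\Delta'>\Delta$ this gives $I_n(\boldsymbol\theta_0)\le\Delta'N$ on $\Theta_{q_0}(Q)$ for large $n$. Now (3.8) with $v=\Delta'N$ yields $\limsup\mathcal R_n\le(1+10\delta)\Delta'$. Letting $\delta\downarrow0$ and $\Delta'\downarrow\Delta$, we get $\limsup\mathcal R_n\le\Delta$.

*A general lower bound.* For $a>0$, let $x=(Q/a)^{1/(2q_0)}$ and $j=\lfloor xN\rfloor$. For large $n$, let $\boldsymbol\theta_0\in\Theta_{q_0}(Q)$ have $\mu_j=\sqrt{aN}$ and all other coordinates zero. Uniformly for $t$ in compact subsets of $(0,\infty)$, we have $b_j=(t/x)\,\omega(t/x)+o(1)$. Together with (4.3), this gives

$$K(q)/N=a+t\psi_a(t)+o(1),\qquad\psi_a(t)=2q_0g-(a/x)\,\omega(t/x).\tag{4.5}$$

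Let $J$ be either empty or an open interval with compact closure in $(0,\infty)$, and let $\zeta>0$. Suppose that

$$\psi_a>0\text{ outside }J,\qquad t\psi_a(t)\ge-\zeta\text{ on }J,\qquad\lambda\{q:t\in J\}\le e^{-\zeta N},\tag{4.6}$$

the last inequality holding along some sequence of values of $n$. We claim that $\liminf\mathcal R_n\ge a$ along that sequence.

Fix a small $t_1\in(0,x)$. Let $\psi_0>0$ be the minimum of $t\psi_a(t)$ on the compact set $[t_1,44a]\setminus J$. Choose $\delta\in(0,1/3]$ so that

$$(1+\delta)^2a-(1-\delta)a\le\tfrac12\min(\psi_0,\zeta).$$

By Lemma 3.2(iii), Lemma 3.1 applies for large $n$ with $v=(1+\delta)aN$. On $\Omega$, we consider three ranges of $t$.

If $t>44a$, then $K(q)>4aN\ge(1+6\delta)v$. This range has vanishing posterior mass by (3.5).

On $[t_1,44a]\setminus J$, (3.3) and (4.5) give

$$(2/N)\log p(q|\mathbf X)\le\tfrac12\psi_0-\tfrac23\psi_0+o(1),$$

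so this range has vanishing posterior mass as well.

On $J$ they give $(2/N)\log p(q|\mathbf X)\le\frac32\zeta+o(1)$. By (4.6), the posterior mass of this range is at most $e^{-(\zeta/4-o(1))N}$.

Thus $\Pi\{t<t_1|\mathbf X\}\to1$ in probability. Since $b_j\le N_q/j$, it follows that $\bar b_j\le t_1/x+o_P(1)$. Therefore

$$\sqrt{n/N}\,|\hat\theta_j-\theta_{j0}|\ge(1-t_1/x)\sqrt a-o_P(1).$$

Hence $\liminf\mathcal R_n\ge(1-t_1/x)^2a$ along the sequence. Letting $t_1\downarrow0$ proves the claim.

*Conclusion.* If $a<\Delta$, then $x>x_*$ and $a\omega_*/x<2q_0g$ by (4.2). So $\psi_a>0$ everywhere, and (4.6) holds for all $n$ with $J$ empty. This proves $\liminf\mathcal R_n\ge\Delta$. With the upper bound, it shows that (4.1) implies $\mathcal R_n\to\Delta$.

If (4.1) fails, there are $\eta\in(0,t_*)$ and $\zeta>0$ such that the last inequality in (4.6) holds for infinitely many $n$, with $J=(t_*-\eta,t_*+\eta)$. By (4.2),

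$$\psi_\Delta(t)=2q_0g\,\big[1-\omega(t/x_*)/\omega_*\big].$$

This function is nonnegative, and it is bounded away from zero outside $J$. Because $u\mapsto\omega(e^u)$ is bounded and uniformly continuous, $\psi_a\to\psi_\Delta$ uniformly as $a\to\Delta$. So (4.6) holds for some $a>\Delta$, and $\limsup\mathcal R_n\ge a>\Delta$. □

REMARK 4.1. For $\eta<t_*$ and large $n$, the set in (4.1) is an interval of length of order $1/\log n$, at distance $O(1/\log n)$ from $q_0$. Hence (4.1) holds for every $Q$ if $\lambda$ has a density bounded away from zero near $q_0$. If $q_0$ is an isolated point of the support, then (4.1) holds only for the single $Q$ that makes $t_*=1$. Consider a discrete prior as in Belitser and Ghosal (2003), and an atom $q_0$ that is not the largest one. For all other $Q$, its $\limsup\mathcal R_n$ is strictly larger than that of any positive continuous density.

REMARK 4.2. No mixture with $\lambda(q_0,\infty)>0$ attains Pinsker's constant. Indeed, take $q$ with $N_q=t_*N$. By Lemma 2.1(i), (4.4) and (4.2), the normalized maximal risk of the linear estimator $\hat{\boldsymbol\theta}_q$ is at most $(1+2q_0/\sigma)g\,t_*+o(1)$. Comparison with (1.1) gives

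$$\frac{\Gamma(q_0)}{\gamma(q_0)}\ge\frac{(2q_0+1)^2}{4q_0+1}>1.$$

For instance, $\Gamma(1)\approx2.75$ and $\gamma(1)\approx0.91$. As $q\to\infty$, $\Gamma(q)/\gamma(q)\sim2q$.

## 5. Proof of Lemma 3.1

We need to control the noise for all $q>0$ at once. Monotonicity of the weights reduces this to bounds on partial sums, an idea in the spirit of Kneip (1994).

**LEMMA 5.1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For any $(\mu_i)\in\ell_2$ and $w\ge1$, with probability at least $1-6e^{-w}$:*

(i) *For all $D\ge1$ and all nonincreasing sequences $(d_i)$ with $0\le d_i\le\min(1,D/i)$,*

$$\Big|\sum_id_i(\xi_i^2-1)\Big|\le\eta D+C_\eta w.$$

(ii) *For all nondecreasing sequences $(f_i)$ in $[0,1]$,*

$$\Big|\sum_if_i\mu_i\xi_i\Big|\le\eta\sum_if_i\mu_i^2+C_\eta w.$$

PROOF. Let $S_k=\sum_{i\le k}(\xi_i^2-1)$. Lemma 1 of Laurent and Massart (2000) gives $P(|S_k|>2\sqrt{ky}+2y)\le2e^{-y}$ for all $y>0$. Take $y=w+2\log k$ and sum over $k$. With probability at least $1-4e^{-w}$,

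$$|S_k|\le2\sqrt{kw}+2w+Ck^{3/4}\qquad\text{for all }k,$$

where $C$ is an absolute constant. On this event $d_kS_k\to0$, so summation by parts gives $\sum_id_i(\xi_i^2-1)=\sum_k(d_k-d_{k+1})S_k$. For $0<s<1$,

$$\sum_k(d_k-d_{k+1})k^s=\sum_id_i\big(i^s-(i-1)^s\big)\le\int_0^\infty\min(1,D/u)\,su^{s-1}du=\frac{D^s}{1-s}.$$

The sum in (i) is thus at most $4\sqrt{Dw}+2w+4CD^{3/4}$ in absolute value. Since $w\ge1$, Young's inequality gives (i).

Next let $T_k=\sum_{i\ge k}\mu_i\xi_i$ and $\tau_k=\sum_{i\ge k}\mu_i^2$. The sequence $(T_k)$ has the law of $(W(\tau_k))$ for a Brownian motion $W$, and $T_k\to0$ almost surely. Recall that $P\{\sup_{\tau\ge0}(W(\tau)-\eta\tau)>y\}=e^{-2\eta y}$. So with probability at least $1-2e^{-w}$,

$$|T_k|\le\eta\tau_k+w/(2\eta)\qquad\text{for all }k.$$

With $f_0=0$, we have

$$\sum_if_i\mu_i\xi_i=\sum_k(f_k-f_{k-1})T_k,\qquad\sum_if_i\mu_i^2=\sum_k(f_k-f_{k-1})\tau_k.$$

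The weights $f_k-f_{k-1}$ are nonnegative and sum to at most one, which gives (ii). □

PROOF OF LEMMA 3.1. Take $\eta=\delta/22$, $c=\delta/(12C_\eta)$ and $w=cv$. If $w<1$, then $6e^{-w}>1$ and there is nothing to prove. Otherwise let $\Omega$ be the event of Lemma 5.1.

Relative to the law of $\mathbf X$ at $\boldsymbol\theta=\mathbf 0$, the marginal law under $\Pi_q$ and the law $P_{\theta_0}$ have the respective densities

$$\exp\Big\{\tfrac12\sum_i\big[nb_iX_i^2+\log(1-b_i)\big]\Big\},\qquad\exp\Big\{\sum_i\big[\sqrt n\,\mu_iX_i-\tfrac12\mu_i^2\big]\Big\}.$$

By monotonicity of the $b_i$ in $q$, the first series almost surely converges for all $q>0$ simultaneously. Let $e^{\ell(q)}$ be the ratio of the first density to the second. Then $p(q|\mathbf X)=e^{\ell(q)}/\int e^{\ell}\,d\lambda$. Substituting $\sqrt nX_i=\mu_i+\xi_i$ gives

$$2\ell(q)=-K(q)+\sum_ib_i(\xi_i^2-1)-2\sum_i(1-b_i)\mu_i\xi_i.$$

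Apply Lemma 5.1 with $d_i=b_i$, $D=N_q\le11A(q)$ and $f_i=1-b_i$. On $\Omega$, for all $q$,

$$|2\ell(q)+K(q)|\le11\eta K(q)+3C_\eta w=\tfrac12\delta K(q)+\tfrac14\delta v.\tag{5.1}$$

By (5.1) and Jensen's inequality,

$$\int e^{\ell}\,d\lambda\ge e^{-\delta v/8}\Big(\int e^{-K/2}\,d\lambda\Big)^{1+\delta/2}\ge\exp\big\{-\tfrac18\delta v-\tfrac12(1+\tfrac12\delta)v\big\}.$$

Combining this with the upper bound on $\ell(q)$ in (5.1) gives (3.3). Since $(1+\delta)-(1-\delta)(1+6\delta)\le-2\delta$ for $\delta\le1/3$, (3.5) follows.

Finally,

$$\begin{aligned}n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2={}&\sum_ib_i^2+\sum_i(1-b_i)^2\mu_i^2+\sum_ib_i^2(\xi_i^2-1)\\&-2\sum_i(1-b_i)\mu_i\xi_i+2\sum_i(1-b_i)^2\mu_i\xi_i.\end{aligned}$$

The second sum is at most $B(q)$. By Lemma 5.1, the last three terms contribute at most $11\eta A(q)+4\eta B(q)+5C_\eta w\le\delta(K(q)+v)$ on $\Omega$. This proves (3.4). □

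## 6. Proof of Lemmas 3.2–3.4

PROOF OF LEMMA 3.2. (i) Restrict the integral defining $I_n$ to $\{q:r_n(q)\le\varepsilon_n\}$. This set has measure at least $e^{-V_n}$, and $K(q)\le\sigma(1+Q)V_n$ on it by Lemma 2.1(iii).

(ii) If $N_q>V_n/2$, then $A(q)\ge V_n/22$. If $N_q<j_n$, then $B(q)\ge\mu_{j_n}^2/2$. The remaining values of $q$ are covered by (3.7). Therefore

$$e^{-I_n(\boldsymbol\theta_0)/2}\le e^{-V_n/2}+\exp\big\{-\tfrac12\min(V_n/22,\mu_{j_n}^2/2)\big\},$$

which gives the first bound. If $\lambda(q_0,\infty)=0$, then $nr_n(q)^2=N_q$ for $\lambda$-almost all $q$. By (3.1), $\lambda\{N_q\le V_n/2\}\le e^{-V_n/2}$, and so $e^{-I_n(\boldsymbol\theta_0)/2}\le2e^{-V_n/44}$.

(iii) Choose $q_1>q_0$ with $\lambda[q_1,\infty)>0$. For $q\ge q_1$, we have $A(q)\le A(q_1)\le(2q_1+1)N_{q_1}=o(N)$ and $B(q)\le n\|\boldsymbol\theta_0\|^2$. Restrict the integral to $[q_1,\infty)$.

(iv) Assume (1.3) and take $h=L/\log N$. For large $n$, the interval $[q_0-h,q_0+h]$ has measure at least $e^{-N}$. On it, $nr_n(q)^2\le e^{2L\sigma}N$ by (2.2) and (2.3). Hence $V_n\le e^{2L\sigma}N$.

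Conversely, let $V_n\le CN$ along the powers of $2$, where $C>1$, and put $L=c_0^{-1}\log C$. By (2.2), (2.3) and (3.1),

$$\lambda\{q:|q-q_0|\le L/\log n\}\ge e^{-CN}$$

whenever $n$ is a large power of $2$. Given a small $h$, let $n$ be the power of $2$ in $[e^{L/h},2e^{L/h})$. Then $L/\log n\le h$. Since $\sigma>1$, we also have $CN\le C(2e^{L/h})^{1/\sigma}\le e^{L/h}$ for small $h$. This proves (1.3). □

The next proof uses a change of measure inside an expected posterior probability, as in the lower bounds of Hoffmann, Rousseau and Schmidt-Hieber (2015). We iterate it over the sample size, which is possible because the prior does not depend on $n$. The outcome is a prior mass bound of the kind assumed by Ghosal, Ghosh and van der Vaart (2000).

PROOF OF LEMMA 3.3. Let $n=2^k$, $U_k=\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\rho_{2^k}\}$ and $F=\Pi(U_k|\mathbf X)\in[0,1]$. There are $p_0>0$ and $k_0$ such that $E_{\theta_0}F\ge p_0$ for $k\ge k_0$. For any $\boldsymbol\theta\in\ell_2$, the Cauchy–Schwarz inequality gives

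$$p_0^2\le E_\theta F^2\cdot E_\theta\Big(\frac{dP_{\theta_0}}{dP_\theta}\Big)^2\le e^{n\|\boldsymbol\theta-\boldsymbol\theta_0\|^2}E_\theta F.$$

Averaging the posterior over the marginal law of $\mathbf X$ returns the prior. Hence

$$\Pi(U_k)=\int E_\theta F\,d\Pi(\boldsymbol\theta)\ge p_0^2\int e^{-n\|\boldsymbol\theta-\boldsymbol\theta_0\|^2}d\Pi(\boldsymbol\theta).$$

It follows that $\Pi(U_{k_0})>0$ and that $\Pi(U_k)\ge p_0^2\exp(-2^k\rho_{2^{k-1}}^2)\,\Pi(U_{k-1})$ for $k>k_0$. By iteration,

$$-\log\Pi(U_k)\le2\sum_{l<k}2^l\rho_{2^l}^2+O(k).\tag{6.1}$$

A Gaussian integral in each coordinate shows that

$$\int e^{-n\|\boldsymbol\theta-\boldsymbol\theta_0\|^2/2}\,d\Pi_q(\boldsymbol\theta)=\prod_i(1-b_i)^{1/2}e^{-(1-b_i)\mu_i^2/2}\le e^{-K(q)/2}.$$

Integrate this with respect to $\lambda$ and restrict the left side to $U_k$. We get $I_n(\boldsymbol\theta_0)\le n\rho_n^2-2\log\Pi(U_k)$, and (6.1) completes the proof. □

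PROOF OF LEMMA 3.4. The $i$th coordinate of $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)$ is $\bar b_i\xi_i-(1-\bar b_i)\mu_i$. We have $\sum_{i\le N}\xi_i^2=O_P(N)$ and $\sum_{i>N}\mu_i^2=O(N)$. Apply the triangle inequality separately on $\{i\le N\}$ and on $\{i>N\}$. It shows that $\sum_i\bar b_i^2\xi_i^2$ and $\sum_i(1-\bar b_i)^2\mu_i^2$ are both $O_P(N)$. By this and the law of large numbers, there is a $C$ such that, for large $n$, with probability at least $1/2$,

$$\sum_i\bar b_i^2\xi_i^2\le CN,\qquad\sum_i(1-\bar b_i)^2\mu_i^2\le CN,\qquad\sum_{i\le37CN}\xi_i^2>36CN.\tag{6.2}$$

Let $u_1\le u_2$ be the posterior quantiles of $q$ of orders $1/3$ and $2/3$. Each of the sets $(0,u_1]$, $[u_1,u_2]$ and $[u_2,\infty)$ has posterior mass at least $1/3$. Since $b_i(q)$ is nonincreasing in $q$, for all $q\in[u_1,u_2]$ and all $i$,

$$b_i(q)\le3\bar b_i,\qquad1-b_i(q)\le3(1-\bar b_i).$$

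For such $q$, (6.2) gives $n\|\hat{\boldsymbol\theta}_q-\boldsymbol\theta_0\|^2\le36CN$. It also gives

$$\sum_{i\le N_q}\xi_i^2\le4\sum_ib_i^2\xi_i^2\le36CN,$$

and hence $N_q<37CN$. For large $n$ this forces $q\ge q_0/2$, so that $\sum b_i\le37(1+1/q_0)CN$.

Given $q$ and $\mathbf X$, Markov's inequality shows that $n\|\boldsymbol\theta-\hat{\boldsymbol\theta}_q\|^2\le2\sum b_i$ with probability at least $1/2$. For a suitable $M$ and all large $n$, we conclude that

$$E_{\theta_0}\Pi\{n\|\boldsymbol\theta-\boldsymbol\theta_0\|^2\le M^2N|\mathbf X\}\ge\tfrac12\cdot\tfrac13\cdot\tfrac12.\qquad\square$$

## 7. The possible spectra of adaptation

Let $\mathcal A(\lambda)$ be the set of all $q_0>0$ for which the equivalent statements of Theorem 3.1 hold. For the discrete priors in the main theorem of Belitser and Ghosal (2003), it is exactly the set of atoms. Criterion (1.3) identifies all the sets that can occur. Recall that an $F_\sigma$ set is a countable union of closed sets.

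**THEOREM 7.1.** *For every $\lambda$, the set $\mathcal A(\lambda)$ is an $F_\sigma$ set of $\lambda$-measure one. Conversely, every nonempty $F_\sigma$ set $\mathcal Q\subset(0,\infty)$ equals $\mathcal A(\lambda)$ for some $\lambda$ carried by a countable subset of $\mathcal Q$.*

PROOF. By Theorem 3.1,

$$\mathcal A(\lambda)=\bigcup_{L=1}^\infty\ \bigcap_{0<h\le1/L}\big\{q>0:\lambda[q-h,q+h]\ge\exp(-e^{L/h})\big\}.$$

The map $q\mapsto\lambda[q-h,q+h]$ is upper semicontinuous, so this is an $F_\sigma$ set.

For a positive integer $R$, divide $(0,R]$ into intervals of length $2^{-k}$. Those of measure less than $4^{-k}$ have total measure at most $R2^{-k}$. By the Borel–Cantelli lemma, $\lambda$-almost every $q$ satisfies $\lambda[q-2^{-k},q+2^{-k}]\ge4^{-k}$ for all large $k$. This implies (1.3) at $q$.

For the converse, write $\mathcal Q=\bigcup_kF_k$ with nonempty compact sets $F_1\subset F_2\subset\cdots$. Let $\nu_{kl}$ be the uniform distribution on a maximal $2^{-l}$-separated subset of $F_k$, and put $\nu_k=\sum_{l\ge1}2^{-l}\nu_{kl}$. For fixed $k$, such a subset has $O(2^l)$ points and comes within $2^{-l}$ of each point of $F_k$. So for some $c_k>0$,

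$$\nu_k[q-h,q+h]\ge c_kh^2\qquad(q\in F_k,\ 0<h\le1).\tag{7.1}$$

Let $\varphi(d)=\exp(-e^{1/d^2})$ for $d>0$, and $\varphi(0)=0$. Define $\lambda$ by normalizing the measure

$$\nu_1(dq)+\sum_{k\ge2}2^{-k}\varphi\big(\operatorname{dist}(q,F_{k-1})\big)\,\nu_k(dq),\tag{7.2}$$

whose total mass lies between $1$ and $2$.

If $q_0\in\mathcal Q$, let $k$ be the first index with $q_0\in F_k$. The weight of $\nu_k$ in (7.2) is bounded away from zero near $q_0$, and (1.3) follows from (7.1). If $q_0$ is outside the closure of $\mathcal Q$, then a neighborhood of $q_0$ has measure zero, and (1.3) fails.

It remains to consider $q_0\notin\mathcal Q$ in the closure of $\mathcal Q$. The numbers $h_k=\operatorname{dist}(q_0,F_k)/2$ are positive and tend to zero. The interval $[q_0-h_k,q_0+h_k]$ misses $F_k$, so only the terms of (7.2) with index $l>k$ charge it. At each point $q$ of this interval, $\operatorname{dist}(q,F_{l-1})\le\operatorname{dist}(q,F_k)\le3h_k$. Therefore

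$$\lambda[q_0-h_k,q_0+h_k]\le\varphi(3h_k)=\exp\big(-e^{1/(9h_k^2)}\big),$$

and (1.3) fails for every $L$. □

REMARK 7.1. Take $\mathcal Q$ to be the positive rationals and the $F_k$ finite. The resulting $\lambda$ gives positive mass to every positive rational and adapts to no irrational smoothness. Under the hypotheses of Theorem 7.1 of Belitser and Ghosal (2003), some loss in the rate is therefore unavoidable in general.

Other weights on the same points remove the loss. The measure proportional to $\sum_{k,l\ge1}(kl)^{-2}\delta_{l/k}$ gives mass at least a constant times $h^4$ to every interval of length $h\le1$ in a fixed bounded subset of $(0,\infty)$. It therefore satisfies (1.3) and (4.1) for all $q_0$ and $Q$. On the other hand, no mixture (1.2) adapts exactly to the irrational values, since by Baire's theorem they do not form an $F_\sigma$ set.
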